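# Learning the Spread Parameters of Competing Viruses Without Knowing the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known necessary and sufficient conditions for learning the parameters of the discrete-time competing virus model take the contact network as given. We ask what noise-free snapshots of the full state determine when the network is unknown. For homogeneous viruses on any connected undirected network, and almost every initial state, three snapshots give the healing rates in closed form. If the network is shared, they also give the ratios of the infection rates. For a heterogeneous virus on its own undirected network with $n$ nodes, with generic weights, rates and initial state, $T+1$ snapshots determine the healing rates and the ratios of the infection rates if and only if $T(T-1)/2\ge 2n-1$. When $m$ such viruses share the network, the threshold is $2\sqrt{n/m}+O(m)$. For strongly connected directed networks, with no genericity assumption, the trajectory determines the healing rate of at least one virus at every node whose susceptible fraction is not eventually periodic. The other $m-1$ rates can remain hidden forever.

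## I. Introduction

Diseases, products and opinions often compete for the same population. Their prevalence in each region may be recorded, while the contacts that carry them are not. A record shows only the net effect of infection and healing, so fast healing can be confused with weak contact.

Competing SIS models on networks are well studied in continuous time [1]–[3]. Paré, Vrabac, Sandberg and Johansson [4] introduced the discrete-time model for any number of viruses, and the case of two was analyzed further in [5]. Extending the single-virus work in [6], the authors of [4] characterized when the infection and healing rates can be learned from data. Two snapshots can suffice for homogeneous rates, and three for heterogeneous rates. These results assume that the network is known exactly.

The closest work without that assumption is by Prasse and Van Mieghem [7]. For one homogeneous virus on an undirected network, they wrote the model as a linear system in the edge weights and the healing rate. They showed that the unconstrained system has a unique solution only if the snapshots span at least $(n-1)/2$ dimensions, and they found it to be badly conditioned (see also [8]). They therefore estimated the rates after a heuristic sparse reconstruction of the network. For the stochastic SIS process, high-degree nodes can be found without a full reconstruction [9].

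We ask whether the rates are determined even when the network is not. We are not aware of earlier work on this question for the model in [4]. We give three answers.

1. **Homogeneous rates, undirected networks.** Three snapshots suffice for every connected network and almost every initial state, and two never suffice (Theorem 2).
2. **Heterogeneous rates, generic models.** On an undirected network the exact condition for $T+1$ snapshots to suffice is $\binom T2\ge 2n-1$ (Theorem 3). On a directed network it is $T\ge n+1$ for the healing rates (Proposition 3). Competitors on a shared undirected network lower the threshold to $2\sqrt{n/m}+O(m)$ (Theorem 4).
3. **All trajectories.** At a node whose susceptible fraction is not eventually periodic, at least one healing rate is determined (Theorem 5). The number one cannot be increased (Proposition 4).

Section II states the model and the assumptions. Section III derives the constraints that a trajectory obeys whatever the network is. Section IV proves the identification results, Section V gives examples, and Section VI concludes.

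### A. Notation

We write $[n]=\{1,\dots,n\}$, and $A\gg0$ when every entry of $A$ is positive. The standard basis vectors are $e_a$, and $X^+$ is the pseudoinverse of $X$. For vectors $y,z$, let $y\wedge z=yz^\top-zy^\top$. The snapshots are $x[0],\dots,x[T]$, so $T\ge1$ counts transitions.

## II. Competing Virus Model

Let $x_i^k[t]$ be the fraction of node $i\in[n]$ infected by virus $k\in[m]$, and let $s_i=1-\sum_kx_i^k$. The model of [4] is

$$
\Delta_i^k[t]:=x_i^k[t+1]-x_i^k[t]=s_i[t]\,\beta_i^k\,(A^kx^k[t])_i-\delta_i^kx_i^k[t]. \tag{1}
$$

We have absorbed the sampling parameter into the rates. We also write (1) as $x[t+1]=F(x[t])$. A *model* consists of the rates, the matrices $A^k$ and the initial state. Virus $k$ is *homogeneous* if $\beta_i^k=\beta^k$ and $\delta_i^k=\delta^k$ for all $i$.

The following strict versions of the assumptions in [4] are in force throughout.

**Assumption 1.** Each $x^k[0]$ is nonnegative and nonzero, and $s[0]\gg0$.

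**Assumption 2.** For all $i,k$, we have $\beta_i^k>0$, $0<\delta_i^k<1$ and $\sum_l\sum_j\beta_i^la_{ij}^l<1$.

**Assumption 3.** We have $n>1$, and each $A^k$ is nonnegative and irreducible. Self-loops are allowed.

Let $\mathcal D=\{x: x\ge0,\ s\ge0\}$.

**Lemma 1.** *We have $F(\mathcal D)\subset\mathcal D$, and there is $\eta>0$ such that $s_i(F(x))\ge\eta$ for all $i$ and all $x\in\mathcal D$. For $t\ge n$, the state $x[t]$ is in the interior of $\mathcal D$.*

*Proof.* Summing (1) over $k$ gives

$$
s_i(F(x))=s_i\Big(1-\sum_k\beta_i^k(A^kx^k)_i\Big)+\sum_k\delta_i^kx_i^k .
$$

On $\mathcal D$ this is a convex combination of numbers that Assumption 2 bounds away from zero. The new infection level $(1-\delta_i^k)x_i^k+s_i\beta_i^k(A^kx^k)_i$ is nonnegative. Along the trajectory, positive entries stay positive and spread across every edge in one step. Irreducibility gives the last claim. ∎

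**Definition 1.** Fix a class of models, representing what is known in advance. A quantity is *identifiable* from the snapshots if all models in the class that generate them give it the same value. The *spread parameters* are the healing rates and the ratios of infection rates that multiply the same matrix.

Only ratios can be asked for, since a common factor can be moved from the infection rates into an unknown matrix. Whenever a result assumes symmetry, homogeneity or a shared matrix, that structure defines the class. The entries of the matrices are unknown.

## III. Analysis

We first describe how a healing rate can be confused with contact.

**Lemma 2.** *If two models generate the same snapshots and differ in $\delta_i^k$, then there is $c\in\mathbb R^n$ such that*

$$
\frac{x_i^k[t]}{s_i[t]}=c^\top x^k[t],\qquad 0\le t<T. \tag{2}
$$

*Conversely, if (2) holds and $A^k\gg0$, then $\delta_i^k$ is not identifiable in the class of all models.*

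*Proof.* For the first claim, subtract the two copies of (1) and divide by $s_i[t]$ and by the difference of the healing rates. For the converse, add $\epsilon$ to $\delta_i^k$ and $\epsilon c^\top/\beta_i^k$ to row $i$ of $A^k$. The snapshots do not change, and the assumptions hold for small $\epsilon$. ∎

### A. Eliminating an undirected network

Suppose that all viruses share a symmetric matrix $A$. Set $u_i^k=1/\beta_i^k$, $v_i^k=\delta_i^k/\beta_i^k$ and $\theta=(u,v)\in\mathbb R^{2nm}$. Dividing by $s_i[t]$, as in [7], turns (1) into

$$
(Ax^k[t])_i=z_i^k[t]:=\frac{u_i^k\Delta_i^k[t]+v_i^kx_i^k[t]}{s_i[t]}. \tag{3}
$$

Let $X$ and $Z(\theta)$ be the $n\times mT$ matrices with columns $x^k[t]$ and $z^k[t]$, for $k\in[m]$ and $0\le t<T$. Then (3) reads $AX=Z(\theta)$. Since $X^\top AX$ is symmetric,

$$
M\theta:=X^\top Z(\theta)-Z(\theta)^\top X=0. \tag{4}
$$

The linear map $M$ depends only on the data, and its values are skew-symmetric matrices. Its *columns* are the images of the coordinate vectors of $\mathbb R^{2nm}$. Each node contributes $2m$ columns, which depend only on that node's time series.

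If virus $k$ has its own symmetric matrix, the same construction applies to that virus alone, with $s$ still computed from all viruses. We call the resulting map $M^k$. It gives the $k$th diagonal $T\times T$ block of $M\theta$.

**Theorem 1.** *Suppose that the viruses share a symmetric matrix $A$, and let*

$$
\mathcal K=\{\theta: M\theta=0,\ \ker X\subset\ker Z(\theta)\}.
$$

*The spread parameters are identifiable if $\dim\mathcal K=1$. When $A\gg0$, this condition is also necessary. If $X$ has full rank, then $\mathcal K=\ker M$. The same statements hold, with $M^k$, for a virus with its own symmetric matrix.*

*Proof.* The two conditions defining $\mathcal K$ are the classical conditions for $A'X=Z$ to have a symmetric solution [10]. They are clearly necessary. When they hold,

$$
A'=ZX^++(ZX^+)^\top-(X^+)^\top X^\top ZX^+ \tag{5}
$$

is a symmetric solution.

Every model that fits the data has its parameter vector in $\mathcal K$. Two such vectors give the same spread parameters exactly when they are proportional. This proves sufficiency.

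Suppose that $\theta'\in\mathcal K$ is not proportional to the true $\theta$, and take $A'$ from (5) with $Z=Z(\theta')$. Then $(\theta+\epsilon\theta',A+\epsilon A')$ generates the same snapshots. If $A\gg0$, it satisfies the assumptions for small $\epsilon$. This proves necessity.

If $X$ has full column rank, the kernel condition is empty. If $X$ has full row rank, $M\theta=0$ and $Xw=0$, then $X^\top Zw=Z^\top Xw=0$, and so $Zw=0$. ∎

### B. A rigidity property of trajectories

The next result holds for directed networks and for every initial state. Its proof uses the divisor argument behind Rosenlicht's unit theorem [11], together with Lemma 1. For a related use of multiplicative structure along orbits, see [12]. We need two standard facts about a normal projective variety [13, Ch. II]: it is smooth in codimension one, and a rational function with zero divisor is constant.

**Proposition 1.** *Suppose that a polynomial $\varphi$ satisfies $\varphi(x[t])\,s_i[t]=1$ for all $t\ge0$. Then $s_i[t]$ is eventually periodic.*

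*Proof.* Let $V\subset\mathbb C^{nm}$ be the Zariski closure of $\{x[t]:t\ge n\}$. Then $F(V)\subset V$ and $\varphi s_i=1$ on $V$. Hence each polynomial $f_t=s_i\circ F^t$ has the polynomial reciprocal $\varphi\circ F^t$ on $V$.

The map $F$ sends each of the finitely many irreducible components of $V$ into a component. So there are a component $Y$ and an integer $p\ge1$ with $F^p(Y)\subset Y$. The points $x[t]$, $t\ge n$, that lie in $Y$ are Zariski dense in it. Thus $Y$ is defined over $\mathbb R$, and some $x[j]$ with $j\ge n$ is a smooth point of $Y$. If $Y$ is a point, the trajectory is eventually periodic, so assume $d=\dim Y>0$.

Near $x[j]$, some $d$ of the ambient coordinates form a chart of $Y$ in which the real points correspond to an open subset of $\mathbb R^d$. Let $U$ be a small such set of real points. A rational one-form on $Y$ that is regular near $U$ and restricts to zero on $U$ vanishes identically. By Lemma 1 we may take $U\subset\mathcal D$, and then

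$$
\eta\le f_t\le1\quad\text{on }U,\qquad t\ge1. \tag{6}
$$

We claim that the functions $f_t|_Y$, $t\ge1$, fall into finitely many classes up to constant factors. Let $\bar Y$ be the normalization of the projective closure of $Y$. Both $f_t$ and $1/f_t$ are regular on $Y$. Their divisors are therefore supported on the finitely many prime divisors $E_1,\dots,E_e$ of $\bar Y$ at infinity, and we regard $\operatorname{div}f_t$ as a vector in $\mathbb Z^e$.

Choose $g_1,\dots,g_r$ among the $f_t$ so that their divisors form a basis of the rational span of all these vectors. Write $\operatorname{div}f_t=\sum_ac_{ta}\operatorname{div}g_a$. After clearing denominators, the second fact above gives

$$
\log f_t=c_{t0}+\sum_{a=1}^rc_{ta}\log g_a\quad\text{on }U. \tag{7}
$$

The functions $1,\log g_1,\dots,\log g_r$ are linearly independent over $\mathbb R$ on $U$. Indeed, a relation would make a form $\sum_ac_a\,dg_a/g_a$ vanish on $U$, and hence identically. Its residue along $E_b$ is $\sum_ac_a\operatorname{ord}_{E_b}g_a$. Thus $\sum_ac_a\operatorname{div}g_a=0$, and the relation is trivial.

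By (6), the functions in (7) form a bounded subset of a finite-dimensional space, so the coefficients $c_{ta}$ are bounded. The integer vectors $\operatorname{div}f_t$ therefore take finitely many values. This proves the claim.

Fix $b\in[p]$. By the claim there are integers $0\le\ell<\ell'$ and a constant $C$ with $f_{b+p\ell'}=Cf_{b+p\ell}$ on $Y$. Evaluating at $x[j+p\nu]\in Y$ gives

$$
s_i[j+b+p(\nu+\ell')]=C\,s_i[j+b+p(\nu+\ell)],\qquad\nu\ge0 .
$$

These values lie in $[\eta,1]$, so $C=1$. Each of the $p$ subsequences is thus eventually periodic, and so is $s_i[t]$. ∎

## IV. Learning Spread Parameters

### A. Homogeneous viruses

Define the following statistics, each computable in $O(n)$ operations:

$$
W^k=\sum_ix_i^k[0]\,x_i^k[1]\Big(\frac1{s_i[1]}-\frac1{s_i[0]}\Big),\qquad
P^k=\sum_i\Big(\frac{x_i^k[1]\Delta_i^k[0]}{s_i[0]}-\frac{x_i^k[0]\Delta_i^k[1]}{s_i[1]}\Big).
$$

**Theorem 2.** *Let virus $k$ be homogeneous and let $A^k$ be symmetric.*

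*(i) If $W^k\ne0$, then*

$$
\delta^k=P^k/W^k. \tag{8}
$$

*For every choice of matrices and rates, $W^k\neq0$ for almost every initial state.*

*(ii) If another homogeneous virus $l$ shares the matrix and $x^k[0],x^l[0]\gg0$, then*

$$
\frac{\beta^k}{\beta^l}=\frac{\sum_ix_i^l[0]\,(\Delta_i^k[0]+\delta^kx_i^k[0])/s_i[0]}{\sum_ix_i^k[0]\,(\Delta_i^l[0]+\delta^lx_i^l[0])/s_i[0]}. \tag{9}
$$

*(iii) The rate $\delta^k$ is never identifiable from two snapshots.*

*Proof.* Substituting (1) into $x^k[1]^\top A^kx^k[0]=x^k[0]^\top A^kx^k[1]$ gives $P^k=\delta^kW^k$.

The statistic $W^k$ is a rational function of $x[0]$. Set the other viruses to zero, take $x_i^k[0]=\zeta$ for all $i$, and let $\zeta\uparrow1$. Then $s_i[0]\to0$, $s_i[1]\to\delta^k$ and $x_i^k[1]\to1-\delta^k$, so $W^k\to-\infty$. Hence $W^k$ is not identically zero, and its zero set has measure zero.

The numerator and denominator in (9) are $\beta^k$ and $\beta^l$ times the positive number $x^l[0]^\top A^kx^k[0]$. This gives (ii).

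For (iii), add $\epsilon\operatorname{diag}(s[0])^{-1}$ to the matrix, and add $\epsilon\beta_i^l$ to $\delta_i^l$ for each virus $l$ that uses it. This leaves $x[1]$ unchanged, and the assumptions hold for small $\epsilon>0$. ∎

**Remark 1.** In the setting of (ii), suppose that virus $k$ alone has an equilibrium $\tilde x^k\gg0$. Then $\tilde x^k$ is the Perron vector of $\operatorname{diag}(\tilde s)A^k$, with eigenvalue $\delta^k/\beta^k$. The linearized dynamics of virus $l$ there have spectral radius $1-\delta^l+\delta^k\beta^l/\beta^k$. So when $W^kW^l\ne0$, three snapshots determine this invasion growth factor.

Formula (8) can be adapted to additive noise in the dynamics.

**Proposition 2.** *Let virus $k$ be homogeneous, let $A^k$ be symmetric, fix $x[0]$, and suppose that $x[t+1]=F(x[t])+\xi[t]$ for $t=0,1$. Given the past, let the $\xi_i^k[t]$, $i\in[n]$, be independent with mean zero and known variance $\sigma^2$. Assume that $x[1]\in\mathcal D$ and $s_i[0],s_i[1]\ge\eta>0$ almost surely. Then*

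$$
\hat\delta^k=\frac{P^k-\sigma^2\sum_i1/s_i[0]}{W^k}
$$

*satisfies, for all $w,\epsilon>0$,*

$$
\Pr\big(|W^k|\ge wn\ \text{ and }\ |\hat\delta^k-\delta^k|\ge\epsilon\big)\le\frac{2\sigma^2}{\eta^2w^2\epsilon^2n}.
$$

*Proof.* The substitution that gave (8) now gives

$$
W^k(\hat\delta^k-\delta^k)=\sum_i\frac{x_i^k[1]\xi_i^k[0]-\sigma^2}{s_i[0]}-\sum_i\frac{x_i^k[0]\xi_i^k[1]}{s_i[1]} .
$$

Since $x_i^k[1]$ is a constant plus $\xi_i^k[0]$, the first $n$ terms are centered and independent. The last $n$ terms are centered and independent given $x[1]$. All $2n$ terms are therefore uncorrelated, and each has variance at most $\sigma^2/\eta^2$. Apply Chebyshev's inequality. ∎

Thus the error is of order at most $n^{-1/2}$ when the observed quantity $|W^k|/n$ stays away from zero.

### B. Heterogeneous viruses

A statement holds *generically* if it holds for all models in the class outside the zero set of a nonzero polynomial in the rates, the matrix entries and the initial state. In particular, generic models have positive matrices and positive initial states.

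A *formal model* has arbitrary real parameters with the symmetry and sharing structure of the class. It need not satisfy the sign and size conditions, but it must have $s_i[t]\ne0$ for $t<T$. Every minor considered below is a rational function of the model. It is therefore generically nonzero as soon as it is nonzero for one formal model.

**Lemma 3.** *Whether the matrices are symmetric or not, and shared or not, the following hold generically.*

*(i) The matrix $X$ and each of its single-virus submatrices have full rank.*

*(ii) For all $i,k$, the $n+1$ vectors $(x^k[t],\,x_i^k[t]/s_i[t])\in\mathbb R^{n+1}$, $0\le t\le n$, are independent.*

*Proof.* Take all matrices zero and $1-\delta_j^k=\alpha_j$. Choose the $\alpha_j\in(0,1)$ distinct, with no $\alpha_i^2$ equal to any $\alpha_j$. Let $\epsilon>0$ be small.

For (i), the choice $x_j^k[0]=\epsilon\alpha_j^{(k-1)T}$ gives Vandermonde matrices up to row scaling.

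For (ii), take $x_j^k[0]=\epsilon$ and set the other viruses to zero. The first $n$ coordinates are $\epsilon\alpha_j^t$. The last coordinate minus the $i$th is $\epsilon^2\alpha_i^{2t}+O(\epsilon^3)$. The leading term of the determinant is thus a nonzero Vandermonde determinant. ∎

**Proposition 3.** *Generically, the healing rates of a heterogeneous virus with its own directed network are identifiable if and only if $T\ge n+1$.*

*Proof.* By Lemma 3, equation (2) has a solution exactly when $T\le n$. Apply Lemma 2. ∎

For an undirected network, $M^k$ imposes $\binom T2$ equations on $2n$ unknowns, which matter only up to scale. We show that this count is generically the only obstruction. We add generic nodes one at a time, as is done with points in the study of secant varieties [14], and then correct the data so that they obey (1).

For $y=(y_0,\dots,y_T)$, define vectors indexed by $0\le t<T$:

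$$
\bar y=(y_t),\qquad r(y)=\Big(\frac{y_t}{1-y_t}\Big),\qquad q(y)=\Big(\frac{y_{t+1}}{1-y_t}\Big).
$$

When $m=1$, the two columns of $M$ at a node with time series $y$ have the same span as $\bar y\wedge r(y)$ and $\bar y\wedge q(y)$.

**Lemma 4.** *Let $U$ be a subspace of codimension at least two in the skew-symmetric $T\times T$ matrices. For generic $y$, the matrices $\bar y\wedge r(y)$ and $\bar y\wedge q(y)$ are independent modulo $U$.*

*Proof.* Choose a linear map $\Omega$ onto $\mathbb R^2$ that vanishes on $U$. Put $\omega_{ab}=\Omega(e_a\wedge e_b)$ and $L_b=\sum_ay_a\omega_{ab}$. The determinant of the images of the two matrices is

$$
\sum_{b<c}\det(L_b,L_c)\,\frac{y_by_{c+1}-y_cy_{b+1}}{(1-y_b)(1-y_c)} .
$$

Suppose that it vanishes identically. Fix $b<c$, multiply by $(1-y_b)(1-y_c)$, and set $y_b=y_c=1$. Only the term $\det(L_b,L_c)(y_{c+1}-y_{b+1})$ survives. Since $y_{c+1}$ is still a free variable, $\det(L_b,L_c)$ vanishes whenever $y_b=y_c=1$. By homogeneity and continuity,

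$$
\det(L_b,L_c)=0\quad\text{whenever }y_b=y_c=0. \tag{10}
$$

Taking $\bar y=e_a$ with $a\notin\{b,c\}$ shows that $\omega_{ab}$ and $\omega_{ac}$ are parallel. So any two of the $\omega$'s that share an index are parallel.

Since $\Omega$ is onto, some $\omega_{ab}$ and $\omega_{a'c}$ are independent, and their four indices must be distinct. Each of $\omega_{ac}$ and $\omega_{a'b}$ is parallel to both, and hence is zero. Now $\bar y=e_a+e_{a'}$ gives $L_b=\omega_{ab}$ and $L_c=\omega_{a'c}$, which contradicts (10). ∎

In the next lemma, the vectors $x^k[t]$ are ordered first by time and then by virus.

**Lemma 5.** *Take a formal model on $n_0$ nodes with a shared symmetric matrix and nonzero infection rates. Suppose that the first $mT-1$ columns of its matrix $X$ are independent. Append real time series for $n-n_0$ new nodes, with $s_i[t]\ne0$ for $t<T$. If the enlarged $X$ has rank $mT$ and the enlarged $M$ has rank at least $2nm-1$, then $\dim\ker M=1$ for generic models on $n$ nodes with a shared symmetric matrix.*

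*Proof.* Let $\theta_\epsilon$ consist of the true parameters at the old nodes and of $u_i^k=\epsilon$, $v_i^k=0$ at the new nodes. Then $M\theta_0=0$. We show that the derivative of $M\theta_0$ with respect to the data at the old nodes maps onto the skew-symmetric matrices.

For each $(k,t)$, group together the entries

$$
x^l[t']^\top z^k[t]-z^l[t']^\top x^k[t],\qquad(l,t')\text{ preceding }(k,t).
$$

They depend only on $x^k[t+1]$ and the data vectors that precede it. Their gradients with respect to $x^k[t+1]$ are $\operatorname{diag}(u_i^k/s_i[t])\,x^l[t']$, restricted to the old nodes. These gradients are independent by hypothesis. The derivative is therefore block triangular with surjective diagonal blocks, so it is onto.

By the implicit function theorem, for small $\epsilon\ne0$ there are nearby data with $M\theta_\epsilon=0$. The ranks of $X$ and $M$ do not drop. Formula (5) supplies a symmetric $A$ with $AX=Z(\theta_\epsilon)$. All $u_i^k$ are now nonzero, so these data come from the formal model with $\beta=1/u$ and $\delta=v/u$.

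Hence $M$ generically has rank at least $2nm-1$. Its kernel always contains the true parameter vector. ∎

**Theorem 3.** *Generically, the spread parameters of a heterogeneous virus with its own undirected network are identifiable if and only if*

$$
\binom T2\ge2n-1. \tag{11}
$$

*Proof.* By Theorem 1 and Lemma 3, identifiability is generically equivalent to $\dim\ker M^k=1$. The map $M^k$ takes $\mathbb R^{2n}$ into a space of dimension $\binom T2$, so (11) is necessary.

For sufficiency we may take $m=1$, since a single-virus model gives a formal model in which the other viruses are absent.

First let $T\ge n+1$. Lemmas 2 and 3 identify the healing rates. The vectors $x[0],\dots,x[n-1]$ form a basis, so (1) then determines all products $\beta_ia_{ij}$. Symmetry gives $\beta_i/\beta_j=(\beta_ia_{ij})/(\beta_ja_{ji})$. The spread parameters are thus identifiable, and $\dim\ker M=1$ by Theorem 1.

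Now let $T\le n$ satisfy (11), which forces $T\ge3$. Start from a generic model on $n_0=T-1$ nodes. By the first case, its $M$ has rank $2n_0-1$. By Lemma 3, its first $T-1$ snapshots are independent.

Append generic time series, one node at a time, until there are $n$ nodes. The first addition raises the rank of $X$ to $T$. Before each addition, the rank of $M$ is at most $2n-3\le\binom T2-2$, so Lemma 4 shows that it increases by two. The final rank is $2n-1$, and Lemma 5 applies. ∎

The reduction to $m=1$ also shows that, under (11), each $M^k$ generically has a one-dimensional kernel when the matrix is shared. The off-diagonal blocks of (4) then give further equations. We exploit them by a degeneration and a packing argument, in the spirit of [15].

**Theorem 4.** *Let $m$ heterogeneous viruses share an undirected network. Generically, the spread parameters are identifiable if $T\ge2\sqrt{n/m}+4m$, and are not identifiable if $T\le2\sqrt{n/m}$.*

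*Proof.* As in Theorem 3, identifiability requires $\binom{mT}2\ge2nm-1$. This forces $mT\ge3$ and $m^2T^2\ge4nm+mT-2>4nm$, which proves the second claim.

For the first claim, put $n_0=mT$ and $N=\lceil T(T-1)/4\rceil$. Then $2N-1\le\binom T2$. Also $N\ge n_0$, because $T\ge4m+1$.

Consider a generic model on at most $N$ nodes. If the diagonal blocks of $M\theta$ vanish, the virus-$k$ part of $\theta$ is a multiple $\lambda_k$ of its true value. Block $(l,k)$ of $M\theta$ then equals

$$
(\lambda_k-\lambda_l)G^{lk},\qquad G^{lk}_{t,t'}=x^l[t]^\top Ax^k[t'],\qquad G^{lk}_{0,0}>0. \tag{12}
$$

So $M\theta=0$ forces all $\lambda_k$ to agree. This settles the case $n\le N$.

If $n>N$, start from a generic model on $n_0$ nodes, whose $X$ is invertible. Divide $n-n_0$ new nodes into $m$ groups of size at most $p=N-n_0$. This is possible because

$$
n_0+mp\ge\frac{mT(T+3-4m)}4\ge\frac{m(T-4m)^2}4\ge n .
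$$

At a node of group $l$, set $x_i^l[t]=y_t$ and $x_i^k[t]=\epsilon w_t^k$ for $k\ne l$. The series $y$ and $w^k$ are chosen separately for each node. Divide this node's columns of $M$ for viruses $k\ne l$ by $\epsilon$, and let $\epsilon\to0$.

In the limit, the node's two columns for virus $l$ lie in block $(l,l)$ and have the span described before Lemma 4. Its two columns for virus $k\ne l$ lie in blocks $(l,k)$ and $(k,l)$. Their $(l,k)$ blocks have the same span as

$$
\bar y\Big(\frac{w_t^k}{1-y_t}\Big)_{t<T}^{\top}\quad\text{and}\quad\bar y\Big(\frac{w_{t+1}^k}{1-y_t}\Big)_{t<T}^{\top}. \tag{13}
$$

We claim that two properties hold for generic choices of the new series.

(a) The new columns in block $(l,l)$ are independent modulo the image of the old $M^l$. This follows from Lemma 4, since $2(n_0+p)-1\le\binom T2$.

(b) For $l\ne k$, the matrix $G^{lk}$ and the new columns in block $(l,k)$ are independent.

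For (b), it suffices to find one suitable choice for each pair $l,k$. With $y=e_a/2$ and $w^k=e_{b+1}$, where $a,b+1<T$, the matrices (13) are nonzero multiples of the matrix units at $(a,b+1)$ and $(a,b)$. A node of group $l$ can thus occupy any horizontal domino of the $T\times T$ grid. Likewise, a node of group $k$ can occupy any vertical domino.

The grid contains at least $(T-1)^2/4-1$ disjoint $2\times2$ squares that avoid the cell $(0,0)$. Each square holds two parallel dominoes. The number of squares needed is at most

$$
2\lceil p/2\rceil\le p+1\le\frac{T(T-1)}4+\frac32-T\le\frac{(T-1)^2}4-1 .
$$

So all the dominoes can be placed disjointly, away from $(0,0)$. Since $G^{lk}_{0,0}\ne0$, this proves (b).

Choose series satisfying (a) and (b) for all blocks, and take a kernel vector of the limiting matrix. By (a), its coefficients on the new diagonal-block columns vanish, and its old part has the form leading to (12). By (b), all $\lambda_k$ agree and the remaining new coefficients vanish.

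The limiting matrix therefore has rank $2nm-1$. For small $\epsilon\ne0$, the enlarged $M$ has at least this rank. Lemma 5 and Theorem 1 finish the proof. ∎

### C. Arbitrary networks and initial states

Generic statements can exclude the sparse networks and special initial states that occur in applications. The next theorem covers them.

**Theorem 5.** *There is an integer $T_0$, depending only on $n$ and $m$, with the following property. For any model and any node $i$ at which $s_i[t]$ is not eventually periodic, at least one of $\delta_i^1,\dots,\delta_i^m$ is identifiable from $x[0],\dots,x[T_0]$ in the class of all models.*

*Proof.* For fixed $i$ and $k$, the expressions $s_i[t]\,c^\top x^k[t]-x_i^k[t]$, $t\ge0$, are polynomials in $c$ and the model. By Hilbert's basis theorem, the ideal that they generate is generated by those with $t<T_0$, for some $T_0$. Take the largest $T_0$ over $i$ and $k$. Then (2) holds for all $t$ as soon as it holds for $t<T_0$.

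Suppose that no healing rate at node $i$ is identifiable. Lemma 2 gives vectors $c^k$ with $x_i^k[t]/s_i[t]=(c^k)^\top x^k[t]$ for all $k$ and all $t$. Summing over $k$ yields

$$
\frac1{s_i[t]}=1+\sum_k(c^k)^\top x^k[t].
$$

By Proposition 1, $s_i[t]$ is eventually periodic. ∎

**Corollary 1.** *Let $m=1$ and $b_i=\beta_i\sum_ja_{ij}$. Suppose that $x[0],\dots,x[T_0]$ are observed.*

*(i) If $\delta_i+b_i\le1$ for all $i$, then the healing rate is identifiable at every node whose infection level is not eventually constant.*

*(ii) If the nodes are known to have a common healing rate $\delta$, and $\delta+2\max_ib_i<1$, then $\delta$ is identifiable if and only if $x[1]\ne x[0]$.*

*Proof.* Put $B=\operatorname{diag}(\beta_i)A$. Under the bound in (i), every trajectory converges. The limit is zero if the spectral radius of $I-\operatorname{diag}(\delta_i)+B$ is at most one [6, Theorem 1]. Otherwise it is the endemic equilibrium [16, Theorem 1]. A convergent sequence that is eventually periodic is eventually constant, so Theorem 5 gives (i).

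For $x,y\in\mathcal D$,

$$
F_i(x)-F_i(y)=(1-\delta-(Bx)_i)(x_i-y_i)+(1-y_i)(B(x-y))_i .
$$

Hence $\|F(x)-F(y)\|_\infty\ge(1-\delta-2\max_ib_i)\|x-y\|_\infty$, and $F$ is injective on $\mathcal D$ under the bound in (ii). If $x[1]\ne x[0]$, then $x[t+1]\ne x[t]$ for all $t$. Some node is therefore not eventually constant, and (i) applies. If $x[1]=x[0]$, halving all rates leaves the trajectory unchanged. ∎

The last obstruction remains when the network is known. In the setting of (ii), knowing the network can thus shorten the record needed, but it never makes an otherwise unidentifiable healing rate identifiable.

## V. Examples

### A. Record lengths

Take $n=3000$, roughly the number of counties in the farm subsidy study of [4]. For a generic heterogeneous virus, an unknown directed network requires $T=3001$, whereas an unknown undirected network requires $T=111$.

That study fits two homogeneous viruses on a common undirected network to four annual snapshots. In this setting (4) gives 15 equations for the three quantities $\delta^1$, $\delta^2$ and $\beta^1/\beta^2$. The surplus equations could be used to test the model without choosing an adjacency matrix. We have not carried out this test on the data.

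### B. A competitor can hide healing rates

The next example shows that "at least one" in Theorem 5 is best possible.

**Proposition 4.** *For every $m\ge2$ there is a model on five nodes, with homogeneous viruses on separate directed networks, in which $s_1[t]$ is strictly decreasing and none of $\delta^1,\dots,\delta^{m-1}$ is identifiable from the entire trajectory. This holds even within the homogeneous class. These rates are identifiable when the matrices are known.*

*Proof.* Let $\lambda=1-1/(2m)$, choose $\bar s$ with $(1+\lambda)/2<\bar s<1$, and put $\gamma=(1-\bar s)/m$. Give every virus the rates $\beta=1-\lambda$ and $\delta=\bar s\beta$.

We prescribe the state as a polynomial in $\tau=\tau_0\lambda^t$. Let $(\phi_2,\phi_3,\phi_4,\phi_5)=(K\tau,-K\tau,K\tau^2,-K\tau^2)$, with $K>0$ to be chosen. For $k<m$ and $j\ge2$, set

$$
s_1=\bar s(1+\tau),\qquad x_1^k=\gamma(1+\tau)(1+\tau/\lambda),\qquad s_j=\bar s,\qquad x_j^k=\gamma(1+\phi_j).
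$$

Virus $m$ takes the remaining fraction at each node. In particular, $x_j^m=\gamma(1-(m-1)\phi_j)$ for $j\ge2$. Equation (1) requires

$$
(A^kx^k)_j=g_j^k:=\frac{x_j^k(\lambda\tau)-(1-\delta)x_j^k(\tau)}{\beta s_j(\tau)} .
$$

For $j=1$, the numerator vanishes at $\tau=-1$. Indeed, $x_1^k(-\lambda)=x_1^k(-1)=0$ for $k<m$, while $x_1^m(-\lambda)=1-\delta$ and $x_1^m(-1)=1$. Hence all $g_j^k$ and $x_j^k$ lie in the affine plane of polynomials of degree at most two with constant term $\gamma$.

In this plane, $x_2^k,\dots,x_5^k$ are the vertices of a rhombus centered at $\gamma$. For $j\ge2$ we have $g_j^k-\gamma=\mu(x_j^k-\gamma)$, where $\mu$ is $1-1/\bar s$ or $1-(1+\lambda)/\bar s$. Both values lie in $(-1,0)$, so $g_j^k$ is interior to the rhombus. The polynomial $g_1^k$ does not depend on $K$, so it is also interior once $K$ is large.

Each $g_j^k$ is therefore a convex combination of $x_1^k,\dots,x_5^k$ with strictly positive weights. These weights define a row-stochastic matrix $A^k\gg0$. Assumption 2 holds since $m\beta=1/2$, and Assumption 1 holds for small $\tau_0>0$.

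For $k<m$, each ratio $x_j^k/s_j$ is a polynomial of degree at most two, and $x_2^k,\dots,x_5^k$ span all such polynomials. So (2) holds at every node for all $t$. Applying the perturbation in Lemma 2 at all five nodes, with the same $\epsilon$, changes $\delta^k$ and preserves both homogeneity and the trajectory.

Finally, suppose that $A^k$ is known. Two different pairs $(\beta^k,\delta^k)$ fitting the data would make $s_2(A^kx^k)_2$ a constant multiple of $x_2^k$. Then $x_2^k[t]$ would be a geometric sequence, which $\gamma(1+K\tau_0\lambda^t)$ is not. ∎

## VI. Conclusion

We have shown that an unknown undirected network can be eliminated from the identification problem for competing viruses. Homogeneous spread parameters then follow from three snapshots for almost every initial state. For a generic heterogeneous virus on its own undirected network, the exact threshold is $\binom T2\ge2n-1$. Without symmetry or genericity, a node can hide all of its healing rates only if its susceptible fraction is eventually periodic.

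Several questions remain open. Theorem 4 leaves an additive gap of $4m$. Theorems 3 and 4 concern generic weights and make no claim about a prescribed sparse graph. The proof of Theorem 5 gives no explicit value of $T_0$. We have analyzed noise only for the homogeneous healing rate.
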